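# How Much Can a Dynamic Benchmark Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic benchmark grows by one dataset each time annotators attack a model. We ask how many of these datasets it must hold at once, and how many it must collect in total. We work in the framework of Shirali, Abebe and Hardt, where model builders reach error $\epsilon$ on any benchmark they are given. We prove that every design that mixes at most $m$ datasets can stall at risk $\epsilon^{\lceil (m-1)/\epsilon\rceil}$, however long it runs. A matching design shows that this exponent is sharp as $\epsilon\to0$. In particular, two datasets suffice to go below every fixed power of $\epsilon$. We then determine, up to constants, the number of data collections needed to reach a small risk $\delta$. For fixed $\epsilon$ it is $\Theta(\log^3(1/\delta))$, even if model building is free. Both lower bounds fail when the attacked model samples its predictions.

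## 1 Introduction

In dynamic benchmarking, annotators look for examples that fool the current model, and builders fit the next model to the enlarged benchmark (Nie et al., 2020; Kiela et al., 2021). Shirali, Abebe and Hardt (2023) formalized this process. With builders of error $\epsilon$, they showed that the usual path design can stall at risk $\Theta(\epsilon^2)$ and that a depth-two hierarchy reaches $\Theta(\epsilon^3)$.

Both designs accumulate data. The path design mixes every dataset ever collected, and the hierarchy adds two datasets to its largest mixture with each level. An organizer may prefer to retire old datasets, since each must be maintained and reported on. It is not clear whether this has a lasting price. The ensemble retains the models trained on retired data, and annotators can be sent after anything it has forgotten.

### 1.1 Our contributions

We study all designs that the framework allows. The *memory* of a design is the largest number of datasets in any of its training mixtures.

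> **Question 1:** *How low can the risk go if memory is bounded but the number of rounds is not?*

With memory one, there may be no progress below $\epsilon$. With memory $m\ge2$, we show that the best achievable risk is
$$\epsilon^{(1+o(1))(m-1)/\epsilon}\qquad(\epsilon\to0),$$
uniformly in $m$. So no design of bounded memory guarantees convergence, and each extra dataset adds about $1/\epsilon$ to the exponent. The hierarchy uses five datasets to reach $\epsilon^3$, whereas two suffice, given more rounds, for $\epsilon^{(1-o(1))/\epsilon}$.

Retired datasets must be replaced. The *cost* of a design is its total number of data collections.

> **Question 2:** *What is the least cost of reaching risk $\delta$ if memory and model building are free?*

For small $\delta$, the optimal memory and cost are
$$\Theta\left(\frac{\epsilon\log(1/\delta)}{\log(1/\epsilon)}\right)\qquad\text{and}\qquad\Theta\left(\frac{\epsilon\log^3(1/\delta)}{\log^2(1/\epsilon)}\right),$$
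and they can be attained together. For fixed $\epsilon$, unrestricted boosting needs only $O(\log(1/\delta))$ training distributions. Obtaining data solely by attacking classifiers cubes this number.

Both lower bounds depend on the attacked classifiers being deterministic. If they may sample their predictions, memory one and cost $O(\log^2(1/\delta))$ suffice for fixed $\epsilon$.

### 1.2 Related works

Our framework is that of Shirali et al. (2023), whose lower bounds concern their two particular designs. Their annotator is an equivalence oracle with random counterexamples (Bshouty et al., 2002). Bshouty and Gavinsky (2002) used boosting with this oracle. Braverman et al. (2026) bound the number of individual counterexamples needed for exact learning in terms of the Littlestone dimension.

The closest upper bound is due to Głuch and Urbanke (2021). They attack copies of a majority vote that are flipped on level sets of its vote count, and our designs borrow this idea. Their algorithm trains on $O(\log(1/\delta))$ datasets at a time and attacks $O(\log^4(1/\delta))$ classifiers. Its analysis uses models of error $O(1/\log^4(1/\delta))$ on each dataset. We keep $\epsilon$ fixed, use only weighted majorities, lower the cost, and prove optimality. We know of no earlier lower bound on memory, and no cubic lower bound on cost.

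Our upper bounds use standard potentials from boosting (Freund, 1995): a variant of the truncated exponential of MadaBoost (Domingo and Watanabe, 2000), and the logistic loss of FilterBoost (Bradley and Schapire, 2007). Our lower bounds use builders that never separate certain oppositely labeled points. This is similar in spirit to lower bounds for boosting with noise (Kalai and Servedio, 2005; Diakonikolas et al., 2021), although our problems are noiseless.

## 2 Problem formulation

Let $\mathcal D$ be the underlying distribution on $\mathcal X$, labeled by a true classifier $f:\mathcal X\to\{-1,1\}$ from a class $\mathcal H$. A classifier $g$ has error set $E_g=\{x:g(x)\ne f(x)\}$ and risk $R(g)=\mathcal D(E_g)$. Fix $\epsilon\in(0,1/2)$. A *design* starts from an initial distribution $\mathcal D_0$, also labeled by $f$, and uses the four operations of Shirali et al. (2023).

1. **Model building.** Given a distribution $\mathcal P$, an $\epsilon$-approximate risk minimizer $\mathcal A$ returns a classifier $h$. Since $f\in\mathcal H$, its guarantee is $\mathcal P(E_h)\le\epsilon$.
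2. **Data collection.** Annotators *attack* a classifier $g$ and return $\overline{\mathcal D}_g=\mathcal D|_{E_g}$. If $R(g)=0$, we let them return $\mathcal D_0$.
3. **Model combination.** Earlier classifiers are combined by a majority vote with nonnegative weights. Ties go to a designated voter.
4. **Data combination.** Earlier distributions are mixed.

A *dataset* is $\mathcal D_0$ or the result of a data collection. A design has *memory* $m$ if every input to $\mathcal A$, with nested mixtures expanded, is a mixture of at most $m$ datasets. It has *cost* $N$ if it makes at most $N$ data collections.

A run is *consistent* if every model meets the guarantee in operation 1. A design *guarantees risk* $\delta$ if, for all $\mathcal H,f,\mathcal D,\mathcal D_0$, every consistent run ends with a classifier of risk at most $\delta$.

A design is *fixed* if its steps and weights are chosen in advance, and *adaptive* otherwise. Our adaptive designs observe only the risks of the classifiers they attack.

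Our lower bounds allow more. They take $\mathcal D_0=\mathcal D$ and let the organizer choose operations with full knowledge of $\mathcal D$ and $f$. They also allow votes to be replaced by any deterministic rule $x\mapsto\chi(h_1(x),\dots,h_t(x))$.

**Notation.** Expectations are over $x\sim\mathcal D$, and logarithms are natural. The *floor* $R^*(\epsilon,m)$ is the infimum of the risks guaranteed by designs of memory $m$. We write $m^*(\epsilon,\delta)$ and $N^*(\epsilon,\delta)$ for the least memory and the least cost with which risk $\delta$ can be guaranteed. All proofs are in Appendix A.

## 3 Bounded-memory dynamic benchmarks

Our first design proceeds in stages. A stage keeps the errors of an incumbent $g$ in the benchmark and rotates the other $q=m-1$ datasets. At the end of the stage, $g$ is overruled at $x$ unless at least $q$ new models veto the change by agreeing with $g(x)$.

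> **Veto dynamic benchmarking.** Given $q\ge1$ and $\eta>0$, let $n=\lfloor(1-2\eta)q/\epsilon\rfloor$. Start from $g=\mathcal A(\mathcal D_0)$. Each stage builds models $h_1,\dots,h_n$. Write
> $$g_{t,j}=\operatorname{sign}\big(h_1+\dots+h_t+(t-2j-1)g\big)\qquad(t\ge2q,\ 0\le j<q).$$
>
> 1. Attack $g$, and build $h_1,\dots,h_{2q}$ on $\overline{\mathcal D}_g$.
> 2. For $t=2q,\dots,n-1$, attack $g_{t,0},\dots,g_{t,q-1}$, choose a probability vector $w_t$, and set
> $$h_{t+1}=\mathcal A\Big((1-\eta)\overline{\mathcal D}_g+\eta\sum_{j<q}w_{t,j}\overline{\mathcal D}_{g_{t,j}}\Big).$$
> 3. Replace $g$ by $g_{n,q-1}$.

The *fixed* version uses $w_{t,j}=1/q$. The *adaptive* version uses $w_{t,j}\propto c_{t,j}R(g_{t,j})$, with explicit constants $c_{t,j}$ given in Appendix A.1. Neither version returns to a dataset it has dropped.

**Theorem 3.1.** *Let $m=q+1\ge2$. Let $\kappa=q$ for the fixed version and $\kappa=1$ for the adaptive version. Suppose $\eta\le1/8$ and $\kappa\epsilon\le\eta^3/4$. Then $T$ stages of veto dynamic benchmarking have memory $m$, cost at most $Tq^2/\epsilon$, and guarantee risk*
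$$e^{-\eta T/2}+\frac2\eta\left(\frac{2\kappa\epsilon}{\eta^3}\right)^{(1-4\eta)(m-1)/\epsilon}.$$

The case $m=2$ explains the exponent. There $g$ is overruled only where all $n$ new models contradict it. Roughly, this creates new errors of mass $\epsilon^n$ and leaves an $n\epsilon$ fraction of the old errors. So $n$ can be almost $1/\epsilon$.

The next theorem shows that no other use of $m$ datasets does substantially better.

**Theorem 3.2.** *Let $m\ge1$, $K=\max\{1,\lceil(m-1)/\epsilon\rceil\}$, and ${\rm VCdim}(\mathcal H)\ge2K$. There exist $f\in\mathcal H$, a distribution $\mathcal D=\mathcal D_0$, and an $\epsilon$-approximate risk minimizer such that every classifier produced by any design of memory $m$ has risk at least $\epsilon^K$.*

The instance and the builder do not depend on the design. The instance consists of $K$ pairs, each with a heavy point and an oppositely labeled light point. The heavy masses decrease geometrically, so a dataset puts substantial weight on at most one heavy point. With only $m$ datasets, the builder is never forced to tell the two points of any pair apart.

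**Corollary 3.3.** *As $\epsilon\to0$, uniformly over $m\ge2$,*
$$R^*(\epsilon,m)=\epsilon^{(1+o(1))(m-1)/\epsilon}.$$
*For each constant $m$, fixed designs attain this exponent.*

## 4 Annotation-efficient dynamic benchmarks

Theorem 3.1 needs small $\epsilon$. To cover every $\epsilon<1/2$, we give a second design. It rests on the fact that the example weights of logistic boosting are an average of error indicators of majority votes.

> **Logistic dynamic benchmarking.** Let $\gamma=1/2-\epsilon$ and $\delta\in(0,1/2)$. Let $\Lambda$ be the least multiple of $\gamma/4$ with $e^{-\Lambda}\le\gamma\delta/16$. Let $G$ be the set of multiples of $\gamma/4$ in $[-\Lambda,\Lambda]$. Let $p_\tau$ be the probability that $\tau$ is the point of $G$ nearest to a standard logistic random variable.
>
> Start from $g=\mathcal A(\mathcal D_0)$. While $R(g)>\delta$, run a stage from $F_0=\Lambda g$. For $t=0,1,\dots$:
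>
> 1. Attack $g_{t,\tau}=\operatorname{sign}(F_t-\tau g)$ for each $\tau\in G$, with ties going to $g$.
> 2. If $R(g_{t,0})\le\max\{R(g)/2,\delta\}$, replace $g$ by $g_{t,0}$ and end the stage.
> 3. Build $h_{t+1}$ on the mixture of the $\overline{\mathcal D}_{g_{t,\tau}}$ with weights proportional to $p_\tau R(g_{t,\tau})$.
> 4. Set $F_{t+1}=F_t+\frac\gamma2h_{t+1}$.

**Theorem 4.1.** *Logistic dynamic benchmarking guarantees risk $\delta$ with memory $O(\Lambda/\gamma)$ and cost $O(\Lambda^2\log(1/\delta)/\gamma^3)$. Here $\Lambda=O(\log\frac1{\gamma\delta})$.*

For fixed $\epsilon$, the cost is a product of three logarithms: the number of stages, of models per stage, and of attacks per model. One might expect to save a factor by reusing old datasets. This is impossible, even with unlimited memory.

**Theorem 4.2.** *Let $K\ge2/\epsilon$ be a power of two, let $L\ge1$ be an integer, and let ${\rm VCdim}(\mathcal H)\ge2K(K+1)L+1$. There exist $f\in\mathcal H$ and $\mathcal D=\mathcal D_0$ such that every design of cost less than $\lfloor\epsilon K/2\rfloor KL$ has a consistent run whose output has risk at least*
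$$(\epsilon/4)^{3K+1}\,8^{-L}.$$

The construction is a renewable version of the one in Theorem 3.2. A group of $K$ pairs withstands about $\epsilon K$ datasets. The builder then shrinks all its heavy points by a factor of about $\epsilon$, which makes those datasets harmless. This can be repeated about $K$ times before the group is used up. There are $L$ groups, and they are used up one at a time.

Together, the four theorems determine both resources.

**Corollary 4.3.** *Let $k=\log(1/\delta)/\log(1/\epsilon)$, and suppose $k\ge100/\epsilon$. Then*
$$m^*(\epsilon,\delta)=\Theta(\epsilon k),\qquad N^*(\epsilon,\delta)=\Theta\big(\epsilon k^2\log(1/\delta)\big),$$
*and a single adaptive design attains both. The constants are absolute for $\epsilon\le0.49$. For larger $\epsilon<1/2$, those in the upper bounds depend on $\epsilon$.*

### 4.1 Sampling models in the loop

We now step outside the framework. Suppose the attacked model predicts $1$ with probability $1/(1+e^{-F(x)})$, using fresh randomness on each query. Annotators return the law of $x\sim\mathcal D$ given that this prediction is wrong. This is exactly the distribution produced by the filter of Bradley and Schapire (2007). The following design is therefore FilterBoost with restarts, and its interest lies in the contrast with Theorems 3.2 and 4.2.

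**Corollary 4.4.** *If sampling models can be attacked, risk $\delta$ can be guaranteed with memory one and cost $O(\Lambda\log(1/\delta)/\gamma^2)$.*

## 5 Discussion

A dynamic benchmark can discard nearly all of its history. For fixed $\epsilon$, it must collect $\Theta(\log^3(1/\delta))$ datasets, but it needs only $\Theta(\log(1/\delta))$ of them at once. Additional rounds cannot make up for less memory than this.

The reason is that a deterministic classifier gives each instance weight zero or one. Progress needs weights on many scales, and each scale takes its own dataset. A sampling model supplies all scales together, which suggests testing sampled predictions in live benchmarks.

Our results are worst-case statements about distributions, and we have not run experiments. Memory counts datasets rather than examples, and reweighting individual examples is outside the framework. The constants in Theorem 3.1 are not practical. Finally, our designs use measured risks when $\epsilon$ is fixed and $\delta\to0$. We leave open whether fixed designs converge in that regime.

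## A Proofs

### A.1 Proof of Theorem 3.1

Set
$$\epsilon'=\frac{\kappa\epsilon}\eta,\qquad\lambda=\frac{\eta^2}{2\epsilon'}=\frac{\eta^3}{2\kappa\epsilon}\ge2,\qquad\theta=n-2q-\lfloor\eta n\rfloor.$$
Since $5\epsilon\le\eta$,
$$\theta-2q\ge(1-\eta)n-4q\ge(1-3\eta)\frac q\epsilon-5q\ge(1-4\eta)\frac q\epsilon.\tag{1}$$
In particular $n\ge4q$. A stage makes $1+(n-2q)q\le q^2/\epsilon$ collections and mixes at most $q+1$ datasets.

Fix a stage and let $r=R(g)$. Let $v_t(x)$ be the number of $i\le t$ with $h_i(x)=g(x)$. The vote defining $g_{t,j}$ has positive weights, and its argument multiplied by $g$ equals $2(v_t-j)-1$. So $g_{t,j}$ overrules $g$ exactly where $v_t\le j$.

**Old errors.** Suppose $r>0$. On $E_g$, agreeing with $g$ is an error. Every mixture gives $\overline{\mathcal D}_g$ weight at least $1-\eta$, so
$$\mathbb E[v_n\mid E_g]\le\frac{n\epsilon}{1-\eta}\le(1-\eta)q.$$
By Markov's inequality, the errors of $g_{n,q-1}$ inside $E_g$ have mass
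$$\mathcal D(E_g\cap\{v_n\ge q\})\le(1-\eta)r.\tag{2}$$
This also holds when $r=0$.

**The weights.** For integers $z$, let $u(z)=\min\{1,\lambda^z\}$. Put $U_t(j)=u(t-2j-\theta)$ for $0\le j<q$, and $U_t(j)=0$ for $j\ge q$. Define
$$c_{t,j}=U_t(j)-U_t(j+1)\ge0\qquad(0\le j<q).$$
If every $c_{t,j}R(g_{t,j})$ vanishes, the adaptive version uses uniform weights.

For $2q\le t<n$, the builder's guarantee gives $\sum_jw_{t,j}\overline{\mathcal D}_{g_{t,j}}(E_{h_{t+1}})\le\epsilon/\eta$. In both versions this implies
$$\sum_jc_{t,j}\,\mathcal D(E_{h_{t+1}}\cap E_{g_{t,j}})\le\epsilon'\sum_jc_{t,j}R(g_{t,j}).\tag{3}$$
For the adaptive version, substitute the weights. For the fixed version, the inequality holds term by term. Terms with $R(g_{t,j})=0$ vanish on both sides.

The function $\sum_jc_{t,j}\mathbf 1_{E_{g_{t,j}}}$ equals $U_t(v_t)$ outside $E_g$ and is at most $1$ on $E_g$. Define
$$Z_t=\mathbb E\big[U_t(v_t)\mathbf 1_{E_g^c}\big],\qquad V_t=\mathbb E\big[U_t(v_t)\mathbf 1_{E_g^c\cap E_{h_{t+1}}}\big].$$
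Then (3) gives
$$V_t\le\epsilon'(Z_t+r).\tag{4}$$

**New errors.** Let $\phi(z)=\lambda^z$ for $z\le0$ and $\phi(z)=1+z$ for $z\ge0$. Since $\lambda\ge2$, every integer $z$ satisfies
$$\phi(z+1)-\phi(z)\le(\lambda-1)u(z),\qquad\phi(z)-\phi(z-1)\ge u(z)/2.$$
Let $z_t=t-2v_t-\theta$, and define
$$\Phi_t=\mathbb E\big[\phi(z_t)\,\mathbf 1\{v_t<q\}\,\mathbf 1_{E_g^c}\big].$$
Outside $E_g$, an error of $h_{t+1}$ raises $z_t$ by one, and a correct prediction lowers it by one. Once $v_t$ reaches $q$, the point's contribution drops to zero and stays there. Using (4) and $\lambda\epsilon'=\eta^2/2$, we get
$$\Phi_{t+1}-\Phi_t\le(\lambda-1)V_t-\frac{Z_t-V_t}2\le\lambda V_t-\frac{Z_t}2\le\frac{\eta^2r}2.$$

Since $z_{2q}\le2q-\theta\le0$, we have $\Phi_{2q}\le\lambda^{2q-\theta}$. If $v_n<q$, then $z_n\ge\lfloor\eta n\rfloor+2$, so $\phi(z_n)\ge1+\eta n$. The errors of $g_{n,q-1}$ outside $E_g$ therefore have mass
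$$\mathcal D(E_g^c\cap\{v_n<q\})\le\frac{\lambda^{2q-\theta}+n\eta^2r/2}{1+\eta n}\le\lambda^{2q-\theta}+\frac{\eta r}2.\tag{5}$$

By (1), (2) and (5), one stage gives
$$R(g_{n,q-1})\le(1-\eta/2)\,r+\lambda^{-(1-4\eta)q/\epsilon}.$$
Iterating $T$ times from $r\le1$ proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Take shattered points $x_1,\dots,x_K,x'_1,\dots,x'_K$, and restrict all classifiers to them. Set
$$f(x_i)=1,\qquad\mathcal D(x_i)=(1-\epsilon)\epsilon^{i-1},\qquad f(x_i')=-1,\qquad\mathcal D(x'_i)=\epsilon^K/K.$$
These masses sum to one.

Call $g$ *blind* if $g(x_i)=g(x_i')$ for every $i$. A blind classifier errs on exactly one point of each pair. Since $\mathcal D(x_i)\ge\mathcal D(x'_i)$, its risk is at least $\epsilon^K$. Any combination of blind classifiers is blind.

Let $\mathcal A$ return a blind member of $\mathcal H$ with error at most $\epsilon$ whenever one exists, and any $\epsilon$-approximate minimizer otherwise. We show by induction that it returns only blind classifiers during a run.

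If all earlier models are blind, every dataset has the form $\mathcal D|_S$, where $S$ is the whole support or the error set of a blind classifier. Define the *type* of $S$ as the least $i$ with $x_i\in S$, or $\infty$ if there is none. A set of type $\infty$ must equal $\{x'_1,\dots,x'_K\}$.

Suppose $S$ has type $i<\infty$ and $h(x_i)=1$. Then $E_h\cap S$ lies in $\{x_j:j>i\}\cup\{x'_1,\dots,x'_K\}$, which has mass $\epsilon^i$. Since $x_i\in S\setminus E_h$,
$$\mathcal D|_S(E_h)\le\frac{\epsilon^i}{\epsilon^i+(1-\epsilon)\epsilon^{i-1}}=\epsilon.\tag{6}$$

Now consider a mixture of at most $m$ datasets. There are two cases.

- *Every type is finite.* By (6), the blind classifier $h\equiv1$ has error at most $\epsilon$ on each dataset.
- *Some type is $\infty$.* Then the set $I$ of finite types has at most $m-1$ elements. Let $h$ be $1$ on the pairs indexed by $I$ and $-1$ on all other pairs. Inequality (6) covers the datasets of finite type. On those of type $\infty$, the error is $|I|/K\le\epsilon$.

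In both cases a blind classifier has error at most $\epsilon$ on the mixture. By shattering, it can be taken from $\mathcal H$. This completes the induction. ∎

### A.3 Proof of Corollary 3.3

Theorem 3.2 gives the lower bound, because $\lceil(m-1)/\epsilon\rceil\le(1+\epsilon)(m-1)/\epsilon$.

For the upper bound, take $\eta=1/\log(1/\epsilon)$ in Theorem 3.1 and let $T\to\infty$. For constant $\kappa$, the hypotheses hold once $\epsilon$ is small. Moreover, $2\kappa\epsilon/\eta^3=\epsilon^{1-o(1)}$ and $2/\eta=\epsilon^{-o(1)}$. With $\kappa=1$, these estimates do not depend on $m$. With $\kappa=m-1$ constant, they give the claim for fixed designs. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.4

Each $g_{t,\tau}$ is an admissible vote, since $g$ has weight $\Lambda-\tau\ge0$. The memory is $|G|=8\Lambda/\gamma+1$.

Let $\psi(z)=\log(1+e^{-z})$ and $u(z)=1/(1+e^z)$. Then $\psi'=-u$, $\psi''\le u$, and $u(z+y)\le e^{|y|}u(z)$.

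Fix a stage with $r=R(g)>\delta$, and a round $t$ at which the stage does not end. Put $z=fF_t$ and $W=\mathbb E\,u(z)$. Every error of $g_{t,0}$ has $z\le0$, so
$$W\ge R(g_{t,0})/2\ge\max\{r/4,\delta/2\}.\tag{7}$$

**The training distribution.** Its density with respect to $\mathcal D$ is proportional to $\tilde u=\sum_\tau p_\tau\mathbf 1_{E_{g_{t,\tau}}}$. Let $\xi$ be standard logistic, so that $\Pr(\xi>y)=u(y)$. Let $\xi'$ be the point of $G$ nearest to $\xi$.

We have $f\cdot(F_t-\tau g)=z-\tau fg$, and the law of $\xi'$ is symmetric. So at each $x$,
$$\Pr(\xi'>z)\le\tilde u\le\Pr(\xi'\ge z).$$
Also $|\xi-\xi'|\le\gamma/8$, except with probability at most $2e^{-\Lambda}$. Hence
$$u(z+\gamma/8)-2e^{-\Lambda}\le\tilde u\le u(z-\gamma/8)+2e^{-\Lambda}.$$
It follows that $|\tilde u-u(z)|\le\frac\gamma4u(z)+\frac{\gamma\delta}8$. By (7), $\mathbb E|\tilde u-u(z)|\le\gamma W/2$.

The builder guarantees $\mathbb E[\tilde ufh_{t+1}]\ge2\gamma\,\mathbb E\tilde u$. Therefore
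$$\mathbb E[u(z)fh_{t+1}]\ge2\gamma\Big(W-\frac{\gamma W}2\Big)-\frac{\gamma W}2\ge\gamma W.\tag{8}$$

**The length of a stage.** Let $\Psi_t=\mathbb E\,\psi(fF_t)\ge0$. Taylor's theorem, together with (7), (8) and $e^{\gamma/2}\le2$, gives
$$\Psi_{t+1}-\Psi_t\le-\frac\gamma2\cdot\gamma W+\Big(\frac\gamma2\Big)^2W=-\frac{\gamma^2W}4\le-\frac{\gamma^2r}{16}.$$
Initially $\Psi_0\le r(\Lambda+1)+e^{-\Lambda}\le r(\Lambda+2)$. So a stage builds at most $16(\Lambda+2)/\gamma^2$ models.

Each stage halves the risk or brings it to at most $\delta$, so there are at most $\lceil\log_2(1/\delta)\rceil$ stages. Each round makes $|G|$ collections. This proves Theorem 4.1.

For Corollary 4.4, note that the sampling model with score $F_t$ errs at $x$ with probability $u(f(x)F_t(x))$. In each round, attack only this model and train on the resulting dataset. The builder's guarantee then gives (8) directly, and the rest of the proof is unchanged. ∎

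### A.5 Proof of Theorem 4.2

**The instance.** Let $B=\lfloor\epsilon K/2\rfloor\ge1$, $\rho=\epsilon/4\le1/8$, and $\mu=\rho^{3K+1}/L$. From a shattered set, take the following points for each *group* $j\in\{1,\dots,L\}$ and each index $i\in\{1,\dots,K\}$:

- *heavy* points $x_{j,i,d}$ for $d=0,\dots,2K$, with label $1$ and mass $\rho^{i+d}/L$;
- one *light* point $x'_{j,i}$, with label $-1$ and mass $4^{-j}\mu/K$.

The light points together have mass at most $\mu$. Every heavy point has mass at least $\mu/\rho$. The total mass so far is at most $\rho/(1-\rho)^2+\mu\le\epsilon$. Put the remaining mass on one further point, labeled $1$.

**The builder.** Divide the run into *phases* $s=1,2,\dots$, each consisting of $BK$ collections. The cost is less than $BKL$, so the run ends in a phase $s\le L$. During phase $s$, the groups $j\ge s$ are *live*.

Each group has a depth $d_j$, initially $0$, and a set $M_j$ of marked indices, initially empty. Its *cells* are
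$$C_{j,i}=\{x'_{j,i}\}\cup\{x_{j,i,d}:d\ge d_j\}.$$
Whenever a model is requested, the builder returns a classifier $h\in\mathcal H$ with the following values. On a cell $C_{j,i}$ of a live group, $h$ equals $1$ if $i\in M_j$ and $-1$ otherwise. At every other point, $h$ agrees with $f$.

Depths will only increase, so cells only shrink. The set of live groups also only shrinks. Hence every classifier constructed so far is constant on each current cell of a live group. Its error set meets such a cell either in the light point alone or in exactly the heavy points.

Suppose the $c$-th collection of phase $s$ returns $\mathcal D|_S$. The builder updates its state in two steps.

1. For each live group $j$, find the least $i$, if there is one, such that $S$ contains the heavy points of $C_{j,i}$. Add $i$ to $M_j$. Call $x_{j,i,d_j}$, with the present value of $d_j$, the *anchor* of $S$ in group $j$.
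2. For each $\ell\ge0$ such that $s+\ell\le L$ and $B2^\ell$ divides $c$, *reset* group $s+\ell$: increase its depth by one and erase its marks.

**Three invariants.**

(a) *Every depth is less than $2K$.* Group $j$ is reset at most $K/2^\ell$ times in phase $j-\ell$, and these numbers sum to less than $2K$. In particular, every cell always contains a heavy point.

(b) *In phase $s$, we have $|M_{s+\ell}|\le B2^\ell$.* This is trivial if $2^\ell\ge K$. Otherwise $2^{\ell+1}$ divides $K$. So the group has no marks when phase $s$ starts: either $s=1$, or it was reset at the last collection of phase $s-1$. During phase $s$ it gains at most one mark per collection and is reset after every $B2^\ell$ collections.

(c) *The current model is correct on every anchor.* If the anchor's group is live and has not been reset since the anchor was chosen, its cell is still marked and is labeled $1$. Otherwise the anchor lies in no cell of a live group, and $h=f$ there.

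**Consistency.** We show that the current model $h$ has error at most $\epsilon$ on every available dataset, and hence on every mixture. This holds for $\mathcal D_0=\mathcal D$, because the heavy and light points have total mass at most $\epsilon$.

Let $\mathcal D|_S$ be a collected dataset, and let $s$ be the current phase. If $S$ has no anchor in a live group, then $S$ contains all light points of that group and no heavy point of its current cells.

*Case 1: $S$ has no anchor in any live group.* Then $\mathcal D(S)\ge4^{-s}\mu$, and the only errors of $h$ in $S$ are marked light points. By (b),
$$\mathcal D(E_h\cap S)\le\sum_{\ell\ge0}B2^\ell\,\frac{4^{-s-\ell}\mu}K=\frac{2B}K\,4^{-s}\mu\le\epsilon\,\mathcal D(S).$$

*Case 2: $S$ has an anchor in some live group.* Let $a$ be the total mass of its anchors in live groups. Then $\mu/\rho\le a\le\mathcal D(S)$. The light errors of $h$ have mass at most $\mu\le\rho a$.

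Consider a live group $j$ with anchor $x_{j,i,d}$. Any heavy error $x_{j,i',d'}$ of $h$ in $S$ lies in a current cell, so $d'\ge d$. It also has $i'\ge i$, by the minimality of $i$. By (c), $(i',d')\ne(i,d)$. These errors therefore have mass at most
$$\big((1-\rho)^{-2}-1\big)\,\mathcal D(x_{j,i,d})\le3\rho\,\mathcal D(x_{j,i,d}).$$
Groups that are not live, or have no anchor, contribute no heavy errors in $S$. Summing over groups gives
$$\mathcal D(E_h\cap S)\le\rho a+3\rho a\le\epsilon\,\mathcal D(S).$$

**The output.** Group $L$ is live when the run ends, so the output is constant on each of its $K$ cells. By (a), it errs on mass at least $4^{-L}\mu/K$ in each cell. Its risk is therefore at least $4^{-L}\mu\ge\rho^{3K+1}8^{-L}$. ∎

### A.6 Proof of Corollary 4.3

Note that $\delta=\epsilon^k$.

**Lower bounds.** By Theorem 3.2, guaranteeing risk $\delta$ requires $\lceil(m-1)/\epsilon\rceil\ge k$. Hence $m\ge\epsilon k$.

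For the cost, let $K$ be the largest power of two that is at most $k/24$, and let $L=\lfloor\log(1/\delta)/5\rfloor$. Then $K\ge k/48\ge2/\epsilon$ and $L\ge1$. Since $\epsilon/4\ge\epsilon^3$,
$$(\epsilon/4)^{3K+1}\ge\epsilon^{12K}\ge\sqrt\delta,\qquad8^{-L}>\sqrt\delta.$$
Theorem 4.2 now gives $N^*(\epsilon,\delta)\ge\lfloor\epsilon K/2\rfloor KL=\Omega(\epsilon k^2\log(1/\delta))$.

**Upper bounds.** Suppose $\epsilon\le2^{-20}$. Use the adaptive veto design with $\eta=1/8$, $q=\lceil8\epsilon k\rceil$ and $T=\lceil16\log(2/\delta)\rceil$. Here $2\epsilon/\eta^3\le\sqrt\epsilon$, so Theorem 3.1 bounds the risk by
$$\delta/2+16\,\epsilon^{q/(4\epsilon)}\le\delta/2+16\delta^2\le\delta.$$
The memory is $q+1=O(\epsilon k)$, and the cost is at most $Tq^2/\epsilon=O(\epsilon k^2\log(1/\delta))$.

If $\epsilon>2^{-20}$, then $\epsilon$ and $\log(1/\epsilon)$ lie between positive absolute constants. Theorem 4.1 gives both bounds, with constants that depend only on a lower bound for $1/2-\epsilon$. ∎
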